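\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\St}{\mathsf{S}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Shocks Trap Statewise Policy Optimization in Convex Control,\\ and Actors That Move Them Converge Globally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuous action spaces, Policy Mirror Descent (PMD) and Policy Dual Averaging (PDA) improve a policy one state at a time. When the advantage function is non-convex, their known guarantee is a small negative advantage, and what this implies about the policy has been left open. We answer the question for convex control with Gaussian noise. The obstruction is a \emph{shock}: a jump of the policy that local statewise updates cannot move. Shocks can arise spontaneously. On a box-constrained linear--quadratic problem, exact PMD started from the zero policy stays bounded away from optimality for every sufficiently small step size. Conversely, a policy with zero negative advantage is optimal whenever its quadratic variation vanishes. We then remove the obstruction with a residual actor that also warps its input. From any initial policy, its last iterate reaches the global optimum at rate $\tilde O(1/K)$, up to actor and critic errors measured on its own trajectories. The constants are polynomial in the problem parameters. No convexity of the advantage, global search over actions, regularity of the iterates, or distribution mismatch coefficient is needed.
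\end{abstract}

\section{Introduction}

Policy Mirror Descent (PMD) and Policy Dual Averaging (PDA) reduce reinforcement learning (RL) to one regularized optimization problem per state. Ju and Lan~\cite{julan} developed both methods for general state and action spaces and proved global convergence when the advantage function is convex in the action. Gao, Ju, Lan and Tong~\cite{gao} made PDA practical by training an actor to solve the statewise problems approximately. Their method, actor-accelerated PDA (AA-PDA), performs well on robotics and operations research benchmarks.

Convexity of the advantage is fragile, however. Even with linear dynamics and convex costs, the value function of a nonlinear policy need not be convex. The remaining guarantee in~\cite{julan,gao} is that the \emph{negative advantage}, the improvement offered by one more update, becomes small. Gao et al.\ leave two questions open. Which policies have a small negative advantage? Can error bounds at all states be replaced by bounds on states related to the start state?

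We answer both for convex stochastic control with Gaussian noise. The answers give the actor a second role. Besides saving computation, it can shift the \emph{location} at which the policy changes its action. This is a small change of the actor but a large change of the action at nearby states, so local statewise solvers never make it. We have three results. \textbf{1) Failure of Statewise Updates:} A scalar linear--quadratic problem has a suboptimal local minimum that is a fixed point of PMD and PDA. With four action coordinates, exact PMD builds such a trap by itself from the zero policy (Theorem~\ref{thm:trap}). \textbf{2) Characterization:} Suboptimality is controlled by the on-policy negative advantage together with the quadratic variation of the policy, and the resulting regularity threshold is sharp (Theorem~\ref{thm:char}). \textbf{3) Global Convergence:} An actor that takes small steps in both its input and its output converges to the global optimum at rate $\tilde O(1/K)$ under on-policy errors. Without convexity, it finds approximate solutions of the first-order maximum principle (Theorem~\ref{thm:main}).

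\section{Related Work}

\textbf{Global Convergence in Control.} Policy gradient converges globally for linear--quadratic control with linear policies~\cite{fazel}, and for nearly linear problems from a suitable initialization~\cite{han}. Bhandari and Russo~\cite{br} exclude suboptimal stationary points when the policy class is closed under improvement and the one-step objectives have no suboptimal stationary points. Their rates involve a concentrability coefficient. For finite horizons they need conditions only at the optimal value functions; see also~\cite{chz}. In continuous time, convergence is known when the Hamiltonian is convex in the action, under further regularity or smallness conditions~\cite{rsz,zhoulu,sethi}. The discrete-time counterpart of that hypothesis is a convex advantage. To our knowledge, Theorem~\ref{thm:main} is the first polynomial global rate for local optimization over unrestricted feedback policies in discounted convex control.

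\textbf{Spurious Solutions.} Chen and Agazzi~\cite{chenagazzi} exhibit a local minimum for a linear--quadratic problem within a two-parameter nonlinear policy class. Our traps occur in the class of all measurable policies. Kim et al.~\cite{kim} show, for deterministic finite-horizon problems, that a continuously differentiable, statewise stationary policy with interior actions induces a stationary open-loop control. The term that separates these two notions of stationarity also appears in~\cite[Section~2.2]{rsz}, where it causes a loss of regularity along the iterations. Theorem~\ref{thm:char} controls this term for arbitrary measurable policies.

\textbf{Inner Variations.} Varying the argument of a function is the classical route to the Weierstrass--Erdmann corner conditions. Shock positions are treated as separate variables in the control of conservation laws~\cite{bressan,castro}, and our regularity threshold resembles the Onsager criterion of~\cite{cet}. We also use conservative steps~\cite{kl}, residual layers built from functional gradients~\cite{nitanda}, and the expansion of a transported density through the Stein operator~\cite{liuwang}.

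\section{Preliminaries}

States lie in $\R^n$. Actions lie in a compact convex subset $\A$ of a Euclidean space, with diameter $D$. The dynamics are
\begin{equation}\label{eq:dyn}
s_t=m_t+\sigma w_t,\qquad m_{t+1}=F(s_t,a_t,\xi_t),
\end{equation}
where $\sigma>0$, $w_t\sim N(0,I_n)$, the $\xi_t$ are identically distributed, and $m_0,w_0,\xi_0,w_1,\dots$ are independent. The cost is $c(s,a)$, the discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$. We write $Pg(m):=\E\,g(m+\sigma w)$.

A \emph{policy} is any measurable map $\pi:\R^n\to\A$. Its value functions and advantage satisfy
\begin{equation}\label{eq:Q}
Q^\pi(s,a)=c(s,a)+\gamma\,\E_\xi PV^\pi(F(s,a,\xi)),\qquad V^\pi(s)=Q^\pi(s,\pi(s)),\qquad \psi^\pi:=Q^\pi-V^\pi .
\end{equation}
Let $f(\pi):=\E V^\pi(s_0)$. The \emph{on-policy expectation} $\E_\pi$ draws a time $t$ with probability $(1-\gamma)\gamma^t$, runs $\pi$, and sets $(m,w,s)=(m_t,w_t,s_t)$. The symbol $\E_w$ integrates over $w$ alone, with $s=m+\sigma w$. The performance difference lemma~\cite{kl,julan} states that $V^{\pi'}(s)-V^\pi(s)=\sum_t\gamma^t\,\E\,\psi^\pi(s_t,\pi'(s_t))$ along the trajectory of $\pi'$ from $s$. Hence
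\begin{equation}\label{eq:pdl}
f(\pi')-f(\pi)=H\,\E_{\pi'}\psi^\pi(s,\pi'(s)).
\end{equation}

A \emph{control} is a process $\mathbf a=(a_t)$ in $\A$ with $a_t$ a measurable function of $(m_0,w_0,\xi_0,\dots,\xi_{t-1},w_t)$. Let $J(\mathbf a)$ be its expected discounted cost and $f^*:=\inf J$. A policy induces a control $\mathbf a^\pi$ with $J(\mathbf a^\pi)=f(\pi)$. Its \emph{Pontryagin gap} is the following supremum over controls $\mathbf b$:
\[
G(\pi):=\sup_{\mathbf b}\Big\{-\frac{d}{d\theta}J\big(\mathbf a^\pi+\theta(\mathbf b-\mathbf a^\pi)\big)\Big|_{\theta=0^+}\Big\}\ge0 .
\]
The equation $G(\pi)=0$ is the first-order form of the stochastic maximum principle. We call the problem \emph{convex} if $J$ is convex. In that case
\begin{equation}\label{eq:convex}
f(\pi)-f^*\le G(\pi).
\end{equation}
The problem is convex if $F$ is affine in $(s,a)$ and $c$ is convex. It is also convex if $c$ and all coordinates of $F$ are convex in $(s,a)$ and nondecreasing in $s$.

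\subsection{Statewise Policy Updates}

With the Euclidean prox-function, the two methods of~\cite{julan} are
\begin{align*}
\text{PMD:}\quad&\pi_{k+1}(s)\in\argmin_{a\in\A}\ \psi^{\pi_k}(s,a)+\tfrac1{2\eta}\|a-\pi_k(s)\|^2,\\
\text{PDA:}\quad&\pi_{k+1}(s)\in\argmin_{a\in\A}\ \textstyle\sum_{t\le k}\beta_t\psi^{\pi_t}(s,a)+\tfrac{\lambda_k}2\|a-\pi_0(s)\|^2 ,
\end{align*}
where $\beta_t,\lambda_k\ge0$. For non-convex advantages, both~\cite{julan} and~\cite{gao} take the regularization large enough to make the subproblems strongly convex. Let $\pi^+$ be a PMD update of $\pi$ with $\eta=1/\lambda$. The \emph{on-policy negative advantage} of $\pi$ is
\[
N_\lambda(\pi):=\E_\pi[-\psi^\pi(s,\pi^+(s))]\ge0 .
\]

\section{Input-Warping Actors}

For $\ell\ge1$, let $\V_\ell$ be the convex set of $C^1$ fields $v:\R^n\to\R^n$ such that $\|v\|\le\ell$, $\|\nabla v\|\le\ell$, and $\nabla v$ is $\ell$-Lipschitz. Matrices carry the operator norm. Given a step $\eta\in(0,1]$, a policy $b$, and $v\in\V_\ell$, define
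\begin{equation}\label{eq:update}
\pi^{\eta,b,v}(s):=(1-\eta)\pi(o)+\eta\,b(o),\qquad o=s-\eta v(s).
\end{equation}
The output block $b$ changes each action by at most $\eta D$. The input block $v$ moves each feature of the policy, including its jumps, by at most $\eta\ell$. Algorithm~\ref{alg} trains both blocks against a critic on on-policy states, as AA-PDA trains its actor. It uses only the latest critic.

\begin{algorithm}[H]
\caption{Policy optimization with an input-warping actor}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} any policy $\pi_0$, step $\eta\in(0,1]$, radius $\ell\ge1$.
\FOR{$k=0,1,\dots$}
\STATE Fit a critic $\tilde Q_k\approx Q^{\pi_k}$.
\STATE Choose a policy $b_k$ and a field $v_k\in\V_\ell$ that approximately minimize
\[
\tilde\Psi_k(b,v):=\eta^{-1}\,\E_{\pi_k}\big[\tilde Q_k(s,\pi_k^{\eta,b,v}(s))-\tilde Q_k(s,\pi_k(s))\big].
\]
\STATE Set $\pi_{k+1}=\pi_k^{\eta,b_k,v_k}$.
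\ENDFOR
\end{algorithmic}
\end{algorithm}

The resulting actor is a residual network, evaluated in one forward pass. With $o_K=s$ and $o_k=o_{k+1}-\eta v_k(o_{k+1})$,
\[
\pi_K(s)=(1-\eta)^K\pi_0(o_0)+\sum_{k<K}\eta(1-\eta)^{K-1-k}b_k(o_k).
\]

The actor subproblem contains no hidden non-convex search over actions. Put $\St v(s):=\dv v(s)-\langle s-m,v(s)\rangle/\sigma^2$ and
\begin{equation}\label{eq:lin}
\Lin_{\pi,q}(b,v):=\E_\pi\big[\langle\nabla_aq,\,b-\pi\rangle+\langle\nabla_sq,\,v\rangle+q\,\St v\big],
\end{equation}
where $q$ and its partial gradients are evaluated at $(s,\pi(s))$. By Lemma~\ref{lem:lin}, $\tilde\Psi_k$ is within $O(\ell^2\eta)$ of $\Lin_{\pi_k,\tilde Q_k}$. This functional is affine in $(b,v)$ and reads the critic only to first order at the current actions. Theorem~\ref{thm:main} holds whichever of the two objectives is minimized.

\section{Convergence and Error Analysis}

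\begin{assumption}[Regularity]\label{as:reg}
The maps $c$ and $F(\cdot,\cdot,\xi)$ have $L$-Lipschitz derivatives on $\R^n\times\A$, with $\|\nabla c\|\le M$, $\|\partial_aF\|\le M$ and $\|\partial_sF\|\le1$. Both $m_0$ and $F(0,a,\xi)$ have finite means.
\end{assumption}

\begin{assumption}[On-Policy Errors]\label{as:err}
Each $\tilde Q_k$ and its gradient are $\tilde\Lambda$-Lipschitz. With $e_k:=\tilde Q_k-Q^{\pi_k}$, define
\[
\varsigma_k:=\Big(\E_{\pi_k}\big[(e_k^2+\|\nabla e_k\|^2)(s,\pi_k(s))\big]\Big)^{1/2},\qquad
\epsilon_k:=\tilde\Psi_k(b_k,v_k)-\inf_{b,\ v\in\V_\ell}\tilde\Psi_k(b,v).
\]
Over the randomness of training, $\E\varsigma_k\le\varsigma$ and $\E\epsilon_k\le\epsilon$ for all $k$.
\end{assumption}

Throughout, $C$ denotes a quantity bounded by a universal polynomial in $n,H,M,L,D,\sigma,1/\sigma$, and in $\tilde\Lambda$ when a critic is involved. Its value may change between occurrences. It does not depend on the policy or on the action dimension.

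\paragraph{Discussion on Assumptions.} The bound $\|\partial_sF\|\le1$ covers integrators such as backlogged inventory. After a change of coordinates, it covers every stable linear system with nondegenerate Gaussian noise. Further disturbances, including multiplicative ones, enter through $\xi_t$. The errors in Assumption~\ref{as:err} are averages over the states that the current actor visits, and the critic error is taken at that actor's own actions. In~\cite{gao}, both errors are bounded at every state, and the critic error is also bounded at the optimal action. On the other hand, our critic error includes the gradient.

\subsection{Statewise Updates Are Trapped by Shocks}

\begin{theorem}\label{thm:trap}
Fix any $\gamma\in(0,1)$. Let $n=1$, $m_0=0$ and $\sigma=\gamma(1-\gamma)^2/20000$.
\begin{enumerate}
\item[(a)] Let $\A=[-2,2]$, $F(s,a)=a$ and $c(s,a)=(a+1)^2$. There is a piecewise constant policy $\pi^\dagger$ with one jump such that $f(\pi^\dagger)-f^*\ge H$ and
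\[
\psi^{\pi^\dagger}(s,a)\ge0\quad\text{for all $s$ and all $a\in\A$ with }|a-\pi^\dagger(s)|\le2\sigma .
\]
Thus $\pi^\dagger$ is a local minimizer of $f$ in the uniform norm. Started at $\pi^\dagger$, exact PMD and PDA never move if their subproblems are strongly convex.
\item[(b)] There are a box $\A\subset\R^4$ centered at zero, linear dynamics, a convex quadratic cost, and $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$, exact PMD started at $\pi_0\equiv0$ has strongly convex subproblems, and $\psi^{\pi_k}(s,\pi_{k+1}(s))\to0$ at every state, but
\[
f(\pi_k)-f^*\ge H\qquad\text{for all }k.
\]
The same holds for a convex cost that satisfies Assumption~\ref{as:reg}.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:trap} contains the proof. In (a), the policy plays an expensive action near $1$ to the left of a threshold and a cheap action near $-1$ to its right. The state alternates between the two sides, and the value is higher on the left. The expensive action lands just to the right of the threshold. Lowering it would risk landing on the left and paying again, so it is locally optimal. The natural improvement is to move the threshold and the action together. Part (b) shows that a smooth initialization does not prevent such a trap.

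\subsection{Policies with a Small Negative Advantage}

Define the mean-square modulus and the \emph{quadratic variation} of a policy by
\[
\omega_\pi(r):=\sup_{\|x\|\le r}\E_\pi\|\pi(s+x)-\pi(s)\|^2,\qquad [\pi]:=\liminf_{r\downarrow0}\omega_\pi(r)/r .
\]
For a piecewise Lipschitz policy on $\R$ with finitely many jumps, $[\pi]$ is the sum of the squared jumps weighted by the on-policy density. Define also the \emph{envelope defect}
\[
I_\pi(m):=\nabla PV^\pi(m)-\E_w\,\nabla_sQ^\pi(s,\pi(s)).
\]
Gaussian convolution is injective on tempered distributions. So $I_\pi\equiv0$ says exactly that the envelope identity $\nabla V^\pi=\nabla_sQ^\pi(\cdot,\pi(\cdot))$ holds in the sense of distributions.

\begin{theorem}\label{thm:char}
Let Assumption~\ref{as:reg} hold, let $\lambda\ge1$, and put $\Phi(x):=x\log(e+1/x)$, with $\Phi(0)=0$. For every policy $\pi$ and every $r\in(0,1]$,
\begin{equation}\label{eq:char}
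G(\pi)\le C\,\Phi\Big(\frac{N_\lambda(\pi)}r+\lambda\frac{\omega_\pi(r)}r+\lambda r\Big).
\end{equation}
If the problem is convex, then:
\begin{enumerate}
\item[(a)] $\pi$ is optimal if and only if $N_\lambda(\pi)=0$ and $I_\pi\equiv0$;
\item[(b)] if $N_\lambda(\pi)=0$, then $f(\pi)-f^*\le C\,\Phi(\lambda[\pi])$;
\item[(c)] if $\pi$ is $\ell_\pi$-Lipschitz, then $f(\pi)-f^*\le C\,\Phi\big((1+\ell_\pi)\sqrt{\lambda N_\lambda(\pi)}\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:char}. By (b), zero negative advantage implies optimality whenever $\omega_\pi(r)=o(r)$. This includes all H\"older policies with exponent above $1/2$. The policy $\pi^\dagger$ has $\omega_{\pi^\dagger}(r)=O(r)$, so the condition $o(r)$ cannot be relaxed to $O(r)$. Part (c) is an on-policy certificate for any Lipschitz actor, however it was trained.

\subsection{Global Convergence of Input-Warping Actors}

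\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:err} hold. Run Algorithm~\ref{alg} with any $\pi_0$, any $\eta\in(0,1]$, and $\ell=C_0\log^2(e/\eta)$, where $C_0$ is the polynomial in Lemma~\ref{lem:dir}. Put
\[
\mathcal E:=C\eta\log^4(e/\eta)+C\varsigma\log^2(e/\eta)+H\epsilon .
\]
\begin{enumerate}
\item[(a)] If the problem is convex, then for every $K$,
\[
\E f(\pi_K)-f^*\le e^{-\eta K}\big(f(\pi_0)-f^*\big)+\mathcal E .
\]
\item[(b)] Without convexity, $\displaystyle\frac1K\sum_{k<K}\E\,G(\pi_k)\le\frac{f(\pi_0)-f^*}{\eta K}+\mathcal E$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $f(\pi_0)-f^*\le C$, the choice $\eta=(\log K)/K$ in (a) gives a last-iterate gap of $\tilde O(1/K+\varsigma+\epsilon)$. The choice $\eta=K^{-1/2}$ in (b) gives an average Pontryagin gap of $\tilde O(K^{-1/2}+\varsigma+\epsilon)$.

Two facts drive the result. First, $f$ is smooth along the update~\eqref{eq:update}, with a constant that does not depend on the regularity of $\pi$. Second, any descent direction among history-dependent controls is matched by a Markov update of this form. Only the on-policy distribution appears in either fact. This is why the bound is polynomial in $D/\sigma$, whereas a change of measure between two Gaussians at distance $D$ costs a factor exponential in $D^2/\sigma^2$.

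Together, Theorems~\ref{thm:trap}(b) and~\ref{thm:main}(a) separate the two kinds of update. On the same problem, from the same initial policy, with exact evaluation and arbitrarily small steps, PMD keeps a gap of at least $H$. The limiting gap of Algorithm~\ref{alg} tends to zero with $\eta$.

\section{Limitations}

The analysis needs Gaussian noise in every state coordinate, and we have not optimized the polynomial $C$. Like the results of~\cite{julan,gao}, Theorem~\ref{thm:main} counts iterations in terms of fitting errors. It does not bound the block size or the number of samples that make those errors small. The depth of the actor grows with $K$. Theorem~\ref{thm:trap}(b) is proved for PMD only, on an ill-conditioned instance, and neither part of that theorem applies to global solutions of weakly regularized, non-convex subproblems. We report no experiments.

\section{Conclusion}

In convex control with Gaussian noise, a policy with zero negative advantage can be suboptimal only if it has positive quadratic variation. Statewise methods can create shocks and remain trapped by them. An actor that also warps its input removes the obstruction and converges globally under on-policy errors.

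\begin{thebibliography}{99}\small
\bibitem{br} J.~Bhandari and D.~Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786.
\bibitem{bressan} A.~Bressan and A.~Marson. A variational calculus for discontinuous solutions of systems of conservation laws. \emph{Comm. Partial Differential Equations}, 1995.
\bibitem{castro} C.~Castro, F.~Palacios, and E.~Zuazua. An alternating descent method for the optimal control of the inviscid Burgers equation in the presence of shocks. \emph{Math. Models Methods Appl. Sci.}, 2008.
\bibitem{chenagazzi} C.~X.~Chen and A.~Agazzi. A homotopic approach to policy gradients for linear quadratic regulators with nonlinear controls. arXiv:2112.07612.
\bibitem{chz} X.~Chen, Y.~Hu, and M.~Zhao. Landscape of policy optimization for finite horizon MDPs with general state and action. Preprint, 2024.
\bibitem{cet} P.~Constantin, W.~E, and E.~Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. \emph{Comm. Math. Phys.}, 1994.
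\bibitem{fazel} M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. \emph{ICML}, 2018.
\bibitem{gao} J.~Gao, C.~Ju, G.~Lan, and Z.~Tong. Actor-accelerated policy dual averaging for reinforcement learning in continuous action spaces. arXiv:2603.10199.
\bibitem{han} Y.~Han, M.~Razaviyayn, and R.~Xu. Policy gradient converges to the globally optimal policy for nearly linear-quadratic regulators. arXiv:2303.08431.
\bibitem{julan} C.~Ju and G.~Lan. Policy optimization over general state and action spaces. arXiv:2211.16715.
\bibitem{kl} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{kim} J.~Kim, Y.~Ding, Y.~Bi, and J.~Lavaei. The landscape of deterministic and stochastic optimal control problems: One-shot optimization versus dynamic programming. arXiv:2409.00655.
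\bibitem{liuwang} Q.~Liu and D.~Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. \emph{NeurIPS}, 2016.
\bibitem{nitanda} A.~Nitanda and T.~Suzuki. Functional gradient boosting based on residual network perception. \emph{ICML}, 2018.
\bibitem{rsz} C.~Reisinger, W.~Stockinger, and Y.~Zhang. Linear convergence of a policy gradient method for some finite horizon continuous time control problems. arXiv:2203.11758.
\bibitem{sethi} D.~Sethi and D.~\v{S}i\v{s}ka. Mirror descent for constrained stochastic control problems. arXiv:2506.02564.
\bibitem{zhoulu} M.~Zhou and J.~Lu. A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816.
\end{thebibliography}

\appendix
\section{Proof of Theorems}

\subsection{Lemmas}

Assumption~\ref{as:reg} holds in this subsection. Fix $a^\circ\in\A$, and let $\varphi_m$ be the density of $N(m,\sigma^2I_n)$. The formula $\nabla Pg(m)=\E_w[g(s)w]/\sigma$ and its second-order analogue give the following standard bounds. For bounded $g$, $\|\nabla Pg\|\le\|g\|_\infty/\sigma$ and $\|\nabla^2Pg\|\le2\|g\|_\infty/\sigma^2$. For Lipschitz $g$, $\|\nabla Pg\|\le\mathrm{Lip}(g)$ and $\|\nabla^2Pg\|\le\mathrm{Lip}(g)/\sigma$.

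\begin{lemma}\label{lem:reg}
For all policies $\pi,\pi'$, we have $\|V^\pi-V^{\pi'}\|_\infty\le C$ and $f(\pi)-f^*\le C$. The functions $PV^\pi$, $Q^\pi$ and their gradients are $C$-Lipschitz. In particular, $\|I_\pi\|\le C$.
\end{lemma}
\begin{proof}
Under two controls with the same initial state and noise, the states at time $t$ differ by at most $tMD$. The total costs therefore differ by at most $\sum_t\gamma^tM(tMD+D)\le C$. The value of the constant action $a^\circ$ is $HM$-Lipschitz. Hence $V^\pi$ is the sum of a $C$-Lipschitz function and a function bounded by $C$. Apply the bounds above, and then the chain rule in~\eqref{eq:Q}.
\end{proof}

Define
\[
\bar g(\pi):=\E_\pi\max_{a\in\A}\langle\nabla_aQ^\pi(s,\pi(s)),\pi(s)-a\rangle,\qquad \bar I(\pi):=\E_\pi\|I_\pi(m)\| .
\]

\begin{lemma}\label{lem:id}
For $\tau\in(0,1]$ and $T=\lceil H\log(1/\tau)\rceil$,
\[
G(\pi)\le H\big(\bar g(\pi)+MDT\,\bar I(\pi)\big)+C\tau .
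\]
\end{lemma}
\begin{proof}
Let $(s_t,a_t)$ be the trajectory of $\pi$. Fix a control $\mathbf b$ and put $u_t=b_t-a_t$. The derivative of the state in this direction is given by $z_0=0$ and $z_{t+1}=\partial_sF\,z_t+\partial_aF\,u_t$, so $\|z_t\|\le tMD$. By dominated convergence, the directional derivative of $J$ is $J'=\sum_t\gamma^t\E\langle\nabla c(s_t,a_t),(z_t,u_t)\rangle$. Differentiating~\eqref{eq:Q} gives
\[
\E\langle\nabla c(s_t,a_t),(z_t,u_t)\rangle=\E\langle\nabla Q^\pi(s_t,a_t),(z_t,u_t)\rangle-\gamma\,\E\langle\nabla PV^\pi(m_{t+1}),z_{t+1}\rangle .
\]
Multiply by $\gamma^t$, sum, and shift the index in the last term. Since $w_t$ is independent of $(m_t,z_t)$, we obtain
\[
J'=\sum_t\gamma^t\,\E\big[\langle\nabla_aQ^\pi(s_t,a_t),u_t\rangle-\langle I_\pi(m_t),z_t\rangle\big].
\]
Thus $-J'\le H\bar g+HMD\,\E_\pi[t\|I_\pi(m)\|]$. Finally, $t\le T+(t-T)_+$ and $\E_\pi(t-T)_+=H\gamma^{T+1}\le H\tau$.
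\end{proof}

In the next three lemmas, $\eta\in(0,1]$, $v\in\V_\ell$, $o=s-\eta v(s)$, and $\pi'=\pi^{\eta,b,v}$ for arbitrary policies $\pi$ and $b$.

\begin{lemma}\label{lem:cov}
For every $m$ and every bounded measurable $g$,
\[
\big|\E_w\,g(o)-\E_w[g(s)(1+\eta\,\St v(s))]\big|\le C\ell^2\eta^2\|g\|_\infty,\qquad |\E_w\,g(o)-\E_w\,g(s)|\le C\ell\eta\|g\|_\infty .
\]
\end{lemma}
\begin{proof}
We have $\E_w(\St v)^2\le C\ell^2$. Both claims are therefore trivial unless $\ell\eta\le\min\{1/(2n),\sigma/\sqrt n\}$, and in that range the second follows from the first. There $s\mapsto o$ is a $C^1$ diffeomorphism. A change of variables gives $\E_w[g(s)(1+\eta\St v(s))]=\E_w[g(o)\mathcal R]$, where
\[
\mathcal R=\frac{\varphi_m(o)}{\varphi_m(s)}\cdot\det(I_n-\eta\nabla v(s))\cdot(1+\eta\,\St v(o)).
\]
Put $\alpha=\langle w,v(s)\rangle/\sigma$ and $\beta=\dv v(s)$. The first factor is $\exp(\eta\alpha-\eta^2\|v(s)\|^2/(2\sigma^2))$. The second is within $(n\ell\eta)^2$ of $1-\eta\beta$. The third is within $C\ell^2\eta^2(1+\|w\|)$ of $1+\eta(\beta-\alpha)$, because $v$ and $\nabla v$ are $\ell$-Lipschitz. The first-order terms cancel, so
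\[
|\mathcal R-1|\le C\ell^2\eta^2(1+\|w\|)^3e^{\|w\|/\sqrt n}.
\]
Gaussian concentration gives $\E e^{2\|w\|/\sqrt n}\le e^4$. By Cauchy--Schwarz, $\E_w|\mathcal R-1|\le C\ell^2\eta^2$.
\end{proof}

\begin{lemma}\label{lem:lin}
For a Lipschitz function $q$ on $\R^n\times\A$, let $\Gamma_q(m):=\E_w[q(s,\pi'(s))-q(s,\pi(s))]$. Then
\begin{equation}\label{eq:first}
|\Gamma_q(m)|\le C\ell\eta\,\mathrm{Lip}(q).
\end{equation}
If $q$ and $\nabla q$ are $C$-Lipschitz, then, with $q$ and its partial gradients evaluated at $(s,\pi(s))$,
\begin{equation}\label{eq:second}
\big|\Gamma_q(m)-\eta\,\E_w[\langle\nabla_aq,b-\pi\rangle+\langle\nabla_sq,v\rangle+q\,\St v]\big|\le C\ell^2\eta^2 .
\end{equation}
\end{lemma}
\begin{proof}
Subtract $q(s,a^\circ)$ from $q$. This leaves $\Gamma_q$ unchanged. It also leaves the expectation in~\eqref{eq:second} unchanged, by integration by parts and the identity $\dv(v\varphi_m)=\varphi_m\St v$. The Lipschitz constants at most double, and $q$ is now bounded by $D$ times its original Lipschitz constant.

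The points $(s,\pi'(s))$ and $(o,\pi(o))$ differ by $\eta\,(v(s),\,b(o)-\pi(o))$. The second bound of Lemma~\ref{lem:cov}, applied to $g=q(\cdot,\pi(\cdot))$, now gives~\eqref{eq:first}.

For~\eqref{eq:second}, let $g_1=\langle\nabla_aq,b-\pi\rangle+\langle\nabla_sq,v\rangle$, so that $\|g_1\|_\infty\le C\ell$. Taylor's formula at $(o,\pi(o))$ and $\|v(s)-v(o)\|\le\ell^2\eta$ give
\[
|q(s,\pi'(s))-g(o)-\eta g_1(o)|\le C\ell^2\eta^2 .
\]
Apply the first bound of Lemma~\ref{lem:cov} to $g$ and the second to $g_1$.
\end{proof}

For a constant field $v$ we have $\St v=-\langle w,v\rangle/\sigma$, and therefore
\begin{equation}\label{eq:const}
\E_w[\langle\nabla_sQ^\pi,v\rangle+Q^\pi\St v]=-\langle I_\pi(m),v\rangle .
\end{equation}

\begin{lemma}\label{lem:descent}
$|f(\pi')-f(\pi)-H\eta\,\Lin_{\pi,Q^\pi}(b,v)|\le C\ell^2\eta^2$.
\end{lemma}
\begin{proof}
Let $\Delta=Q^{\pi'}-Q^\pi$. Exchanging the two policies in~\eqref{eq:pdl} gives
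\[
f(\pi')-f(\pi)=H\,\E_\pi\Gamma_{Q^{\pi'}}(m)=H\,\E_\pi\Gamma_{Q^\pi}(m)+H\,\E_\pi\Gamma_\Delta(m).
\]
By Lemma~\ref{lem:lin}, it suffices to show that $\mathrm{Lip}(\Delta)\le C\ell\eta$. The function $Z=V^{\pi'}-V^\pi$ is bounded and satisfies
\[
Z(s)=\psi^\pi(s,\pi'(s))+\Delta(s,\pi'(s)),\qquad \Delta(s,a)=\gamma\,\E_\xi PZ(F(s,a,\xi)).
\]
Let $P_{1/2}$ denote Gaussian smoothing with variance $\sigma^2/2$, so that $P=P_{1/2}P_{1/2}$. Put $\zeta=\|P_{1/2}Z\|_\infty$. The second identity gives $\|\Delta\|_\infty\le\gamma\zeta$. The proof of~\eqref{eq:first} is valid with variance $\sigma^2/2$. Applying it to $q=Q^\pi$ in the first identity gives $\zeta\le C\ell\eta+\gamma\zeta$, and so $\zeta\le C\ell\eta$. Hence $PZ$ is $(\sqrt2\zeta/\sigma)$-Lipschitz, and $\mathrm{Lip}(\Delta)\le C\ell\eta$.
\end{proof}

\begin{lemma}\label{lem:dir}
There is a polynomial $C_0\ge1$ in $n,H,M,D,1/\sigma$ with the following property. For every policy $\pi$ and $\tau\in(0,1]$, there are a policy $b$ and a field $v\in\V_\ell$, with $\ell=C_0\log^2(e/\tau)$, such that
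\[
H\,\Lin_{\pi,Q^\pi}(b,v)\le-G(\pi)+C\tau .
\]
\end{lemma}
\begin{proof}
Let $b(s)$ be a measurable minimizer of $\langle\nabla_aQ^\pi(s,\pi(s)),\cdot\rangle$ over $\A$. The first term of~\eqref{eq:lin} then equals $-\bar g$.

Let $z(m)=I_\pi(m)/\|I_\pi(m)\|$, with $0/0=0$, and let $\mu$ be the on-policy law of $m$. The actor does not observe $m$, so we take a posterior mean of $z(m)$ given $s$. We thicken the Gaussian tails to make that mean uniformly smooth. Put $R=4\sqrt{n+\log(1/\tau)}$. Let $\chi_R(t)=t^2/2$ for $|t|\le R$ and $\chi_R(t)=R|t|-R^2/2$ otherwise. Define
\[
k_m(s)=(2\pi\sigma^2)^{-n/2}e^{-\chi_R(\|s-m\|/\sigma)},\qquad v_0(s)=\frac{\int z(m)k_m(s)\,\mu(dm)}{\int k_m(s)\,\mu(dm)} .
\]
The gradient of $\log k_m$ is bounded by $R/\sigma$ and is $\sigma^{-2}$-Lipschitz. The Jacobian $\nabla v_0(s)$ is the covariance of $z(m)$ and $\nabla\log k_m(s)$ under the law proportional to $k_m(s)\mu(dm)$. Thus $\|v_0\|\le1$ and $\|\nabla v_0\|\le R/\sigma$. Differentiating once more shows that $\nabla v_0$ is $5R^2/\sigma^2$-Lipschitz.

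The kernel $k_m$ equals $\varphi_m$ on the ball $\|s-m\|\le R\sigma$. Outside it, $\varphi_m\le k_m$ and $\|\nabla\varphi_m\|\le2Rk_m/\sigma$. Using $\|y\|\ge\|y\|_1/\sqrt n$ and $R\ge4\sqrt n$,
\begin{equation}\label{eq:tail}
\int_{\|s-m\|>R\sigma}k_m\,ds\le\frac{e^{-R^2/4}}{(2\pi)^{n/2}}\int e^{-R\|y\|/4}dy\le e^{-R^2/4}\le\tau^4 .
\end{equation}

Let $q=Q^\pi-Q^\pi(\cdot,a^\circ)$. For a vector field $\Xi$ put
\[
B(\Xi)=\int\big(\langle\nabla_sq(s,\pi(s)),\Xi(s)\rangle+q(s,\pi(s))\dv\Xi(s)\big)\,ds .
\]
Then $|B(\Xi)|\le C\int(\|\Xi\|+|\dv\Xi|)$. As in Lemma~\ref{lem:lin}, the last two terms of~\eqref{eq:lin} equal $\int B(v\varphi_m)\mu(dm)$. By~\eqref{eq:const}, $B(z(m)\varphi_m)=-\|I_\pi(m)\|$.

By the definition of $v_0$, the field $\int(v_0-z(m))k_m\,\mu(dm)$ vanishes identically, and so does its divergence. Fubini's theorem gives $\int B((v_0-z(m))k_m)\mu(dm)=0$. Together with~\eqref{eq:tail}, this yields
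\[
\int B(v_0\varphi_m)\,\mu(dm)+\bar I=\int B\big((v_0-z(m))(\varphi_m-k_m)\big)\,\mu(dm)\le CR\tau^4 .
\]
Take $v=MDT\,v_0$, with $T$ as in Lemma~\ref{lem:id}. Then $v\in\V_\ell$ for a suitable polynomial $C_0$, and $TR\tau^4\le C\tau$. Hence $\Lin_{\pi,Q^\pi}(b,v)\le-\bar g-MDT\bar I+C\tau$, and Lemma~\ref{lem:id} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}\label{app:trap}

\paragraph{A barrier.} Put $s_*=1-\sqrt\sigma$, $u_-=4/(1-\gamma^2)$ and $u_+=\gamma u_-$. Then $u_-=4+\gamma u_+\ge2H$ and $2\le u_--u_+\le4$. Let $u(s)=u_-$ for $s<s_*$ and $u(s)=u_+$ otherwise. For $x\in[-2,2]$ let $h(x)=(x+1)^2+\gamma Pu(x)$. We claim that
\begin{equation}\label{eq:u}
\begin{gathered}
h\ge u_+-8\sqrt\sigma\ \text{ on }[-2,2],\qquad h\ge u_--8\sqrt\sigma\ \text{ on }[s_*-\sigma,2],\\
h(1)\le u_-+8\sqrt\sigma,\qquad h(-1)\le u_+ .
\end{gathered}
\end{equation}
If $x\ge1-2\sqrt\sigma$, then $h(x)\ge4-8\sqrt\sigma+\gamma u_+$. Otherwise Chebyshev's inequality gives $\Pr(x+\sigma w\ge s_*)\le\sigma$, so $h(x)\ge\gamma u_--4\sigma$. This proves the lower bounds. The upper bounds follow from $Pu(1)\le u_++4\sigma$ and $Pu\le u_-$.

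A policy with one-step cost $\hat c(s)$, next-state mean $x(s)$ and value $U$ satisfies
\begin{equation}\label{eq:compare}
U(s)-u(s)=\sum_t\gamma^t\,\E\big[\hat c(s_t)+\gamma Pu(x(s_t))-u(s_t)\ \big|\ s_0=s\big].
\end{equation}
We will combine this with~\eqref{eq:u} and the bound $8H\sqrt\sigma<0.057$.

Finally, let $|x-s_*|\le\sigma$. The standard normal density exceeds $0.24$ on $[-1,1]$, so $(Pu)'(x)\le-0.48/\sigma$. Consequently
\begin{equation}\label{eq:barrier}
\|U-u\|_\infty\le0.06\quad\Longrightarrow\quad2(x+1)+\gamma(PU)'(x)\le4-0.42\gamma/\sigma\le-2 .
\end{equation}

\paragraph{Part (a).} Restrict the actions to $[s_*-\sigma,2]$ at states $s<s_*$. The Bellman operator of the restricted problem preserves functions that are constant on each side of $s_*$. So the restricted problem has an optimal policy $\pi^\dagger$ equal to $a_-$ for $s<s_*$ and to $a_+$ otherwise. With $U=V^{\pi^\dagger}$, these two actions minimize $Q(a)=(a+1)^2+\gamma PU(a)$ over $[s_*-\sigma,2]$ and $[-2,2]$, respectively.

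By~\eqref{eq:u} and~\eqref{eq:compare}, $U\ge u-0.06$. The policy that plays $1$ for $s<s_*$ and $-1$ otherwise is feasible, so also $U\le u+0.06$. In particular $a_-\ne a_+$. By~\eqref{eq:barrier}, $Q$ is strictly decreasing on $[s_*-\sigma,s_*+\sigma]$, so $a_-\ge s_*+\sigma$. Hence $\psi^{\pi^\dagger}(s,a)\ge0$ whenever $|a-\pi^\dagger(s)|\le2\sigma$.

Local minimality follows from~\eqref{eq:pdl}. By induction, $\pi^\dagger(s)$ is a local minimizer of every PMD and PDA subproblem, and so it is the unique minimizer of a strongly convex one. Finally, $f^*=0$ and $f(\pi^\dagger)\ge0.9(u_--0.06)\ge H$.

\paragraph{Part (b): the instance.} Let $\delta>0$ be small in terms of $\gamma$, and put $Y=2\delta^{-4}$. The action is $(x,p,y_1,y_2)\in[-2,2]^2\times[-Y,Y]^2$, and $F(s,a)=x$. The cost is
\begin{gather*}
c=\chi(e_1)+\chi(e_2)+\tfrac\delta2(x-p)^2+\delta^{3/2}(x+1)^2,\\
e_1=y_1+\delta p+\delta^{-3}(s-s_*),\qquad e_2=y_2+\delta^{-3}(s+s_*).
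\end{gather*}
Here $\chi(t)$ is either $t^2/2$ or the function $\chi_{2Y}(t)$ defined in the proof of Lemma~\ref{lem:dir}. The second choice satisfies Assumption~\ref{as:reg}. The two costs agree for $s\in S:=[-1/\delta,1/\delta]$, and the proof covers both. We prove a gap of $\delta^{3/2}H$. Multiplying $c$ by $\delta^{-3/2}$ only rescales $\eta$ and gives the stated gap.

The cost acts on three time scales. The first two terms write a step function into $p$, the third copies it into $x$, and the fourth is then stopped by the barrier.

Let $S_-=[-1/\delta,s_*-\delta]$ and $S_+=[s_*+\delta,1/\delta]$, and call $(s_*-\delta,s_*+\delta)$ the \emph{gap}. Below, $O(\cdot)$ and $o(1)$ refer to $\delta\to0$ with $\gamma$ fixed, uniformly in $k$ and $\eta\le\eta_0$. Every policy has cost and value $O(\delta^{-8}(1+s^2))$. By the Gaussian tail bound, the states outside $S$ contribute $O(\delta^{10})$ to $Pg$ and $(Pg)'$ on $[-2,2]$ for any $g$ of this size. We absorb these contributions without further comment.

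The functions $(PV^\pi)''$ are bounded on $[-2,2]$ uniformly in $\pi$. Given $\delta$, we can therefore choose $\eta_0\le1$ so that all subproblems are strongly convex and each step moves the action by at most $\sigma/4$ on $S$. Since $\psi^{\pi_k}(s,\pi_{k+1}(s))\le0$, the performance difference lemma gives
\begin{equation}\label{eq:mono}
V^{\pi_{k+1}}(s)-V^{\pi_k}(s)\le\psi^{\pi_k}(s,\pi_{k+1}(s))\le0 .
\end{equation}
Values are nonnegative, so the negative advantages are summable at every state.

Write $x_k(s),p_k(s),e_{i,k}(s),c_k(s)$ for the quantities under $\pi_k$. Let $W_k=PV^{\pi_k}$ and $X_k=\sup_{s\in\R}|x_k(s)|$. From $W_k=Pc_k+\gamma P(W_k\circ x_k)$, the oscillation of $W_k$ on $[-X_k,X_k]$ is at most $H$ times that of $Pc_k$. Differentiating the same identity gives
\begin{equation}\label{eq:W}
|W_k'(x)-(Pc_k)'(x)|\le\frac H\sigma\osc_{[-X_k,X_k]}Pc_k .
\end{equation}

\paragraph{Phase 1: a shock forms in $p$.} Let $s\in S$ and $\theta_k=\delta^{-3}(1+\eta)^{-k}$. The unconstrained update of each $y_i$ is a convex combination of two points of $[-Y,Y]$, so it is feasible. For $\bar y_k=y_{1,k}+\delta^{-3}(s-s_*)$ it reads $(1+\eta)\bar y_{k+1}=\bar y_k-\eta\delta p_{k+1}$, and the update of $y_2$ is analogous. Therefore
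\begin{equation}\label{eq:res}
|e_{1,k}-\theta_k(s-s_*)|\le4\delta,\qquad e_{2,k}=\theta_k(s+s_*).
\end{equation}
It follows that $c_k(s)=\theta_k^2(s^2+s_*^2)+O(\delta(1+\theta_k)(1+|s|))$ on $S$. By~\eqref{eq:W},
\[
W_k'(x)=2\theta_k^2x+O\big(\theta_k^2X_k^2+\delta(1+\theta_k^2)\big)\qquad(|x|\le2).
\]
Testing the optimality condition for $x_{k+1}(s)$ against $x=0$ gives, for some $C_1=O(1)$,
\[
(1+2\eta\gamma\theta_k^2)X_{k+1}\le X_k+C_1\eta\big(\theta_k^2X_k^2+\delta(1+\theta_k^2)\big).
\]
Put $B_k=C_1\delta(1/\gamma+\eta k)$. If $X_k\le B_k\le\gamma/C_1$, then the right side is at most $(1+2\eta\gamma\theta_k^2)B_k+C_1\eta\delta$, so $X_{k+1}\le B_{k+1}$. Let $k_1$ be the first index with $\theta_k\le\delta^2/2$. Then $\eta k_1=O(\log(1/\delta))$, and induction gives $X_{k_1}=O(\delta\log(1/\delta))$.

The coordinate $p_{k+1}$ is the projection onto $[-2,2]$ of $p_k-\eta\delta\,(e_{1,k+1}+p_{k+1}-x_{k+1})$. On $S_+$, \eqref{eq:res} shows that the bracket is at least $\delta^{-2}/3$ during the first $\lfloor1/\eta\rfloor$ steps, and at least $-5$ always. So $p_k$ reaches $-2$ before time $k_1$, and then rises by at most $5\eta\delta$ per step. The argument on $S_-$ is symmetric. Hence
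\begin{equation}\label{eq:p1}
(x_{k_1},p_{k_1})=(0,\mp2)+O(\delta\log(1/\delta))\quad\text{on }S_\pm .
\end{equation}
Also, \eqref{eq:res} gives $|e_{i,k}|\le5\delta$ on $S$ for all $k\ge k_1$.

\paragraph{Phase 2: the shock is copied into $x$.} Let $\mathcal T$ be the proximal map of $\frac{\eta\delta}2(x-p)^2$ on $[-2,2]^2$. It is nonexpansive. For $k=k_1+j$ and $s\in S$, the optimality conditions give
\[
(x_{k+1},p_{k+1})=\mathcal T\Big((x_k,p_k)-\eta\big(2\delta^{3/2}(x_{k+1}+1)+\gamma W_k'(x_{k+1}),\ \delta e_{1,k+1}\big)\Big).
\]
With $\nu_j=(1+2\eta\delta)^{-j}$ we have $\mathcal T^j(0,\mp2)=\mp(1-\nu_j,1+\nu_j)$. Let $E_j$ be the supremum over $S_-\cup S_+$ of the distance from $(x_k,p_k)$ to the corresponding reference point.

The two reference points have the same value of $(x-p)^2$. Thus $c_k=2\delta\nu_j^2+O(\delta(\nu_jE_j+E_j^2+\sqrt\delta))$ on $S_-\cup S_+$. On the gap, which has length $2\delta$, we have $c_k=O(\delta)$. The constant $2\delta\nu_j^2$ does not affect derivatives, so~\eqref{eq:W} gives $|W_k'|=O(\delta(\nu_jE_j+E_j^2+\sqrt\delta))$ on $[-2,2]$. For some $C_2=O(1)$, therefore,
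\[
E_{j+1}\le E_j+C_2\eta\delta\,(\nu_jE_j+E_j^2+\sqrt\delta).
\]
Since $\sum_j\eta\delta\nu_j\le1$, we get $E_j\le e^{C_2}(E_0+2C_2\sqrt\delta\,\eta\delta j)$ as long as $E_i^2\le\sqrt\delta$ for all $i<j$. Let $j_2$ be the first index with $\nu_j\le\sqrt\delta$, so that $\eta\delta j_2=O(\log(1/\delta))$. By~\eqref{eq:p1} and induction, $E_j=O(\sqrt\delta\log(1/\delta))$ for all $j\le j_2$.

Put $k_2=k_1+j_2$, $\hat c_k=\delta^{-3/2}c_k$ and $U_k=\delta^{-3/2}V^{\pi_k}$. On $S_\pm$ we now have $x_{k_2}=\mp1+o(1)$ and $\hat c_{k_2}=(x_{k_2}+1)^2+o(1)$. On the gap, $\hat c_{k_2}=O(\delta^{-1/2})$, and each transition enters the gap with probability $O(\delta)$. By~\eqref{eq:u}, \eqref{eq:compare} and~\eqref{eq:mono}, for all $k\ge k_2$,
\begin{equation}\label{eq:upper}
U_k\le u+0.06\ \text{ on }S_-\cup S_+,\qquad 0\le U_k=O(\delta^{-1/2})\ \text{ on the gap}.
\end{equation}

\paragraph{Phase 3: the barrier holds forever.} Let $k\ge k_2$. Since $\frac12\delta^{-1/2}(x_k-p_k)^2\le U_k$, \eqref{eq:upper} gives $|x_k-p_k|\le\sigma/4$ on $S_-$. We show by induction that $z_k:=(x_k+p_k)/2\ge s_*$ on $S_-$. This holds at $k_2$, where $z_k=1+o(1)$.

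Suppose it holds at $k$. Then $x_k\ge s_*-\sigma$ on $S_-$, and $\hat c_k\ge(x_k+1)^2$ everywhere. By~\eqref{eq:u} and~\eqref{eq:compare},
\begin{equation}\label{eq:lower}
U_k\ge u-0.06\quad\text{on }S_-\cup S_+ .
\end{equation}
By~\eqref{eq:upper}, replacing $U_k$ by $u$ outside $S_-\cup S_+$ changes $(PU_k)'$ by $o(1)$. So~\eqref{eq:barrier} gives $2(x+1)+\gamma(PU_k)'(x)\le-1$ for $|x-s_*|\le\sigma$.

Suppose now that $z_{k+1}(s)<s_*$ for some $s\in S_-$. Then $z_{k+1}\ge s_*-\sigma/4$, so $x_{k+1}$ and $p_{k+1}$ lie within $\sigma$ of $s_*$, and their constraints are inactive. Adding their optimality conditions cancels the coupling term:
\begin{align*}
2(z_{k+1}-z_k)&=-\eta\delta^{3/2}\big[2(x_{k+1}+1)+\gamma(PU_k)'(x_{k+1})\big]-\eta\delta e_{1,k+1}\\
&\ge\eta(\delta^{3/2}-5\delta^2)>0 .
\end{align*}
This contradicts $z_{k+1}<s_*\le z_k$ and completes the induction.

Thus~\eqref{eq:lower} holds for all $k\ge k_2$. Since $\Pr(s_0\in S_-)\ge0.9$, we get $f(\pi_k)\ge1.7H\delta^{3/2}$, and by~\eqref{eq:mono} this holds for every $k$. Playing $x=p=-1$ and choosing $y_1,y_2$ to cancel $e_1,e_2$ on $S$ shows that $f^*=o(\delta^{3/2})$. \qed

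\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}

Write $N(s)=-\psi^\pi(s,\pi^+(s))\ge0$. By the definition of $\pi^+$,
\begin{equation}\label{eq:prox}
\psi^\pi(s,a)\ge-N(s)-\tfrac\lambda2\|a-\pi(s)\|^2\qquad\text{for all }a\in\A .
\end{equation}
Take $a=\pi(s)+r(a'-\pi(s))$ with $a'\in\A$, and expand the left side using Lemma~\ref{lem:reg}. This gives
\begin{equation}\label{eq:gbar}
\bar g\le N_\lambda/r+C\lambda r .
\end{equation}
Next let $\|x\|=r$. Apply~\eqref{eq:second} and~\eqref{eq:const} with $b=\pi$, $v=-x/r$, $\eta=r$ and $\ell=1$ to obtain
\begin{equation}\label{eq:shift}
\big|\E_w\,\psi^\pi(s,\pi(s+x))-\langle I_\pi(m),x\rangle\big|\le Cr^2 .
\end{equation}
Taking $a=\pi(s+x)$ in~\eqref{eq:prox} therefore gives
\[
-\langle I_\pi(m),x\rangle\le\E_wN(s)+\tfrac\lambda2\E_w\|\pi(s+x)-\pi(s)\|^2+Cr^2 .
\]
The right side is nonnegative. Its sum over the $2n$ signed coordinate vectors of length $r$ is thus at least $r\|I_\pi(m)\|$. Let $X$ be the argument of $\Phi$ in~\eqref{eq:char}. Averaging over $m$ gives $\bar I\le CX$, and~\eqref{eq:gbar} gives $\bar g\le CX$. Lemma~\ref{lem:id} with $\tau=\min\{1,X\}$ proves~\eqref{eq:char}.

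Now assume convexity, so that~\eqref{eq:convex} holds. The function $\Phi$ is continuous and increasing, and $\Phi(2x)\le2\Phi(x)$. Part (b) follows by letting $r\downarrow0$ along a sequence that attains $[\pi]$. For (c), use $\omega_\pi(r)\le\ell_\pi^2r^2$ and choose $r^2=N_\lambda/(\lambda(1+\ell_\pi^2))$. If this gives $r=0$, use (b). If it gives $r>1$, the claim follows from $f(\pi)-f^*\le C$.

For (a), suppose that $N_\lambda=0$ and $I_\pi\equiv0$. Then~\eqref{eq:gbar} gives $\bar g=0$, and Lemma~\ref{lem:id} with $\tau\downarrow0$ gives $G(\pi)=0$. Conversely, let $\pi$ be optimal, and fix $a$ in a countable dense subset of $\A$. The set $\{s:\psi^\pi(s,a)<0\}$ is null. Otherwise, switching to $a$ on it would lower $f$ by~\eqref{eq:pdl}, because every on-policy state law has a positive density. By continuity, $\psi^\pi(s,\cdot)\ge0$ for almost every $s$. Hence $N_\lambda=0$. Moreover, \eqref{eq:shift} gives $\langle I_\pi(m),x\rangle\ge-C\|x\|^2$ for all small $x$, so $I_\pi\equiv0$. \qed

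\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $k$ and a realization of the training randomness, and write $\Lin_k=\Lin_{\pi_k,Q^{\pi_k}}$. By Cauchy--Schwarz and $\E_w(\St v)^2\le C\ell^2$, we have $|\Lin_{\pi_k,\tilde Q_k}-\Lin_k|\le C\ell\varsigma_k$. Together with~\eqref{eq:second}, this gives
\[
|\tilde\Psi_k(b,v)-\Lin_k(b,v)|\le C\ell\varsigma_k+C\ell^2\eta
\]
for every policy $b$ and every $v\in\V_\ell$. Compare $(b_k,v_k)$ with the pair from Lemma~\ref{lem:dir} for $\tau=\eta$ to obtain
\[
H\Lin_k(b_k,v_k)\le-G(\pi_k)+H\epsilon_k+C\ell\varsigma_k+C\ell^2\eta .
\]
Apply Lemma~\ref{lem:descent}, substitute $\ell=C_0\log^2(e/\eta)$, and take expectations:
\begin{equation}\label{eq:rec}
\E f(\pi_{k+1})\le\E f(\pi_k)-\eta\,\E\,G(\pi_k)+\eta\mathcal E .
\end{equation}
Summing over $k<K$ and using $f(\pi_K)\ge f^*$ proves (b). For a convex problem, \eqref{eq:convex} and~\eqref{eq:rec} give
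\[
\E f(\pi_{k+1})-f^*\le(1-\eta)\big(\E f(\pi_k)-f^*\big)+\eta\mathcal E .
\]
Iterating this inequality proves (a). \qed

\end{document}
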